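# Estimating the Least Conditionally Correlated Components of Conditionally Elliptical Returns without a Volatility Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A return vector need not have conditionally uncorrelated components (CUCs). We study the linear transform whose components are least correlated given the entire past, as measured by the log-determinant of their conditional correlation matrix. Suppose that the returns are conditionally elliptical, and that the log condition numbers of their conditional covariance matrices have bounded second moments on average. Then the best transform can be matched, from $n$ observations in dimension $d\le n$, up to an expected excess of order $(d/n)^{1/2}$ per component over the sample period. The volatility dynamics are otherwise arbitrary: stationarity, mixing and the existence of CUCs are not assumed. The rate is minimax, and the estimator ignores the order of the observations. The condition on the shape of the innovations is essentially necessary. For innovations that have a density and enter through an arbitrary predictable, well-conditioned square root of the covariance, uniform consistency is possible if and only if their direction is uniform up to sign. We also give a sequential version, and show that no test for the existence of CUCs has uniform power, even for Gaussian Markov models.

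## 1 Introduction

A practical way to model the volatility of many assets is to reduce the task to univariate problems. Let $\{X_t\}$ be a $d$-dimensional return series with
$$E(X_t\mid\mathcal F_{t-1})=0,\qquad \operatorname{Var}(X_t\mid\mathcal F_{t-1})=\Sigma_t ,$$
where $\mathcal F_t$ is the information available at time $t$. One chooses a constant matrix $B$, fits a volatility model to each coordinate of $BX_t$, and ignores the conditional correlations between the coordinates. Alexander (2001) takes principal components, and van der Weide (2002) estimates $B$ within a parametric model.

Fan, Wang and Yao (2005), referred to below as FWY, isolated the condition under which this reduction is exact. If $B\Sigma_tB^\top$ is always diagonal, the coordinates of $BX_t$ are *conditionally uncorrelated components*. FWY estimate them from the moments $E\{X_tX_t^\top I(X_{t-k}\in G)\}$, for finitely many lags $k$ and a VC-class of sets $G$. Boswijk and van der Weide (2011) and Matteson and Tsay (2011) use autocovariances of squares and cross-products.

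The existence of CUCs is a strong restriction. FWY point out that, when it fails, one should look for components that are as weakly conditionally correlated as possible. Their Theorem 2 addresses this problem for stationary mixing series. As they note, however, the target can then depend on the chosen sets, and correlation that those sets and lags do not detect goes unmeasured. The intrinsic problem conditions on all of $\mathcal F_{t-1}$. It appears to require estimating $\Sigma_t$, an unknown matrix-valued function of an infinite past.

We show that for conditionally elliptical returns it requires no estimate of $\Sigma_t$ at all. Our results are as follows.

1. Suppose that the log condition numbers of the $\Sigma_t$ have average $q$-th moment at most $L^q$, where $1<q\le2$. Then the least conditionally correlated components can be found with expected in-sample excess of order $L(d/n)^{1-1/q}$ (Theorem 1).
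2. This order is optimal jointly in $L$, $d$ and $n$, for $n\ge d\ge3$ and $L$ above an absolute constant. The order $(d/n)^{1/2}$ cannot be improved even for well-conditioned Gaussian Markov models that have CUCs (Theorem 2).
3. Among innovation laws with a density, and with an arbitrary predictable square root of a well-conditioned $\Sigma_t$, we determine exactly those that permit uniform consistency (Theorem 3).
4. If the condition numbers have bounded means, a randomized rule that uses only past data attains the order $(d/n)^{1/2}$ out of sample, up to a logarithmic factor (Theorem 4).
5. No test separates the existence of CUCs from a fixed amount of irreducible conditional correlation, uniformly over Gaussian Markov models (Theorem 5).

Thus one can find nearly the best components without being able to tell how good they are. Our procedures are defined by optimization over a large finite set, and we do not claim that they run in time polynomial in $d$.

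The log-determinant criterion goes back to Flury (1984). Pham and Cardoso (2001) apply it to covariance matrices estimated on blocks of time, and our sample criterion is formally theirs with blocks of length one. Taking logarithms to separate a scale from an innovation is also familiar (Harvey, Ruiz and Shephard 1994; Peng and Yao 2003).

Components with dependent, unmodelled variances have been studied by Hyvärinen and Hurri (2004), Kawanabe and Müller (2005) and Lewis (2021). Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025) identify such components from the marginal distribution, under genericity conditions on higher moments. These works concern models in which exact components exist. We know of no earlier uniform guarantee, relative to the entire past, when they do not.

Section 2 presents the method and the theorems, and Section 3 gives three examples. The proofs are in the appendices.

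## 2 Methodology

### 2.1 Basic setting

Let $d\ge2$, let $X_t$ be adapted to $\{\mathcal F_t\}$, and let $\Sigma_t$ be positive definite and $\mathcal F_{t-1}$-measurable. Write $\kappa_t$ for the ratio of its largest to its smallest eigenvalue, and put $\varepsilon_t=\Sigma_t^{-1/2}X_t$. Our upper bounds use no moments of $X_t$, so $\Sigma_t$ may also be a conditional scatter matrix.

For a nonsingular matrix $B$ with rows $b_1^\top,\dots,b_d^\top$, let $R_t(B)$ be the correlation matrix corresponding to $B\Sigma_tB^\top$. Define
$$\ell_t(B)=-\frac1{2d}\log\det R_t(B),\qquad K_n(B)=\frac1n\sum_{t=1}^n\ell_t(B),\qquad K_n^*=\inf_BK_n(B).$$
By Hadamard's inequality, $\ell_t(B)\ge0$, with equality if and only if $B\Sigma_tB^\top$ is diagonal. We judge an estimator by substituting it into the *excess*
$$\mathcal E_n(B)=K_n(B)-K_n^*.$$
The benchmark $K_n^*$ belongs to an oracle that sees $\Sigma_1,\dots,\Sigma_n$. It is zero when CUCs exist.

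Rescaling the rows of $B$ changes nothing, so we take them to be unit vectors. Then
$$\ell_t(B)=J(B)+\frac1d\sum_{k=1}^d\varphi(b_k,\Sigma_t),\tag{2.1}$$
where
$$J(B)=-\frac1d\log|\det B|,\qquad \varphi(b,\Sigma)=\frac12\log\frac{b^\top\Sigma b}{(\det\Sigma)^{1/d}} .$$
Here $J\ge0$, with equality exactly for orthogonal $B$, and $|\varphi(b,\Sigma_t)|\le\frac12\log\kappa_t$.

### 2.2 Estimation of the components

#### 2.2.1 Estimation procedure

Put
$$\widehat\ell_t(B)=J(B)+\frac1d\sum_{k=1}^d\log|b_k^\top X_t|,\qquad \widehat K_n(B)=\frac1n\sum_{t=1}^n\widehat\ell_t(B).$$
Let $u_t(b)=\Sigma_t^{1/2}b/\|\Sigma_t^{1/2}b\|$ and
$$W_t(b,b')=\log|u_t(b)^\top\varepsilon_t|-\log|u_t(b')^\top\varepsilon_t| .$$
Since $\log|b^\top X_t|=\frac12\log(b^\top\Sigma_tb)+\log|u_t(b)^\top\varepsilon_t|$, we have
$$\widehat\ell_t(B)-\widehat\ell_t(B')=\ell_t(B)-\ell_t(B')+\frac1d\sum_{k=1}^dW_t(b_k,b_k').\tag{2.2}$$

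If $\varepsilon_t$ is conditionally spherical, the last term has conditional mean zero. A single return therefore gives an unbiased comparison of any two transforms. The unobservable term $\log\det\Sigma_t$ has cancelled.

The function $\widehat K_n$ equals $-\infty$ when a row is orthogonal to an observation, so we limit the precision of the rows. For $\Lambda\ge1$ let
$$\mathcal L=\{z/\|z\|:\ z\in\mathbb Z^d,\ 0<\|z\|\le2e^\Lambda\sqrt d\,\},$$
and let $\mathcal B$ be the set of nonsingular matrices with rows in $\mathcal L$. The estimator $\widehat B$ is a minimizer of $\widehat K_n$ over $\mathcal B$.

#### 2.2.2 Finite-sample properties

We use two conditions.

> **(A1)** Almost surely, the conditional law of $\varepsilon_t$ given $\mathcal F_{t-1}$ satisfies
> $$P\big(|u^\top\varepsilon_t|\le s|v^\top\varepsilon_t|\mid\mathcal F_{t-1}\big)\le3s^{1/2}$$
> for all orthonormal $u,v$ and all $s>0$. It also satisfies
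> $$E\big(\log|u^\top\varepsilon_t/v^\top\varepsilon_t|\mid\mathcal F_{t-1}\big)\le\delta$$
> for all unit vectors $u,v$, where $\delta\ge0$ is a constant.
>
> **(A2)** $n^{-1}\sum_{t=1}^nE\{\log^q(e\kappa_t)\}\le L^q$.

**Remark 1.** Say that a random vector has a *uniform axis* if the line it spans is uniformly distributed. If $\varepsilon_t$ has a uniform axis given $\mathcal F_{t-1}$, then (A1) holds with $\delta=0$. Indeed, the ratio of two orthogonal projections is then standard Cauchy, and any two unit vectors are exchanged by a reflection. This covers all conditionally elliptical returns centred at zero with no atom there, including the Gaussian and multivariate $t$ cases. The radial law may depend on the past in any way.

**Theorem 1.** *Let (A1) and (A2) hold with $1<q\le2$, and let $n\ge d$. There is a constant $C_q$, depending only on $q$, such that for every $\Lambda\ge1$*
$$E\,\mathcal E_n(\widehat B)\le\delta+C_q\Big\{\Big(\frac{dL}n\Big)^{1/2}+\frac{d\Lambda}n+\frac{L^q}{\Lambda^{q-1}}\Big\}.\tag{2.3}$$
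*In particular, $\Lambda=L(n/d)^{1/q}$ gives*
$$E\,\mathcal E_n(\widehat B)\le\delta+3C_qL\,(d/n)^{1-1/q}.$$
*If $q=2$, the choice $\Lambda=(n/d)^{1/2}$, which involves no unknown quantity, gives the bound $\delta+3C_2L^2(d/n)^{1/2}$.*

Theorem 1 allows breaks, long memory and arbitrary feedback from returns to volatilities. It needs no uniqueness or curvature of the minimum, and places no restriction on the overall level of volatility.

Several of our lower bounds hold within a small class of processes. A *first-order model* is a strictly stationary, geometrically $\beta$-mixing solution of
$$X_t=f(X_{t-1})\zeta_t .$$
Here $f$ takes finitely many nonsingular matrix values. The innovations $\zeta_t$ are i.i.d. with mean zero and identity covariance, and are independent of the past. The model is *Gaussian* if $\zeta_t$ is standard normal. An estimator is any possibly randomized function of $X_1,\dots,X_n$.

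**Theorem 2.** *Let $\widetilde B$ be any estimator, and let $n\ge d$.*

*(i) If $d\ge3$, $1\le q\le2$ and $L\ge120$, there is a conditionally Gaussian process satisfying (A2) for which*
$$E\,\mathcal E_n(\widetilde B)\ge\frac L{300}\Big(\frac dn\Big)^{1-1/q}.$$

*(ii) If $d\ge2$ and $n\ge500$, there is a Gaussian first-order model with $\kappa_t\le3$ for which $E\,\mathcal E_n(\widetilde B)\ge c(d/n)^{1/2}$, where $c>0$ is absolute.*

*In both parts the process can be chosen to have CUCs.*

The minimax order is therefore the same whether or not CUCs exist. The exponent of $d/n$ improves with $q$ up to $q=2$ and no further. At $q=1$ uniform consistency is impossible for $d\ge3$.

#### 2.2.3 The role of the innovation distribution

Let $F$ be a distribution on $\mathbb R^d$ with a Lebesgue density, mean zero and identity covariance, and let $\kappa>1$. Consider all processes $X_t=M_t\zeta_t$ in which $\zeta_t\sim F$ is independent of $\mathcal F_{t-1}$, the matrix $M_t$ is $\mathcal F_{t-1}$-measurable, and $\Sigma_t=M_tM_t^\top$ has $\kappa_t\le\kappa$. Let $r_n(F,\kappa)$ be the minimax expected excess over this class, with $F$ and $\kappa$ known.

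**Theorem 3.** *(i) If $F$ has a uniform axis, then $r_n(F,\kappa)\le C\log(e\kappa)(d/n)^{1/2}$ for $n\ge d$, where $C$ is absolute.*

*(ii) Otherwise $\liminf_{n\to\infty}r_n(F,\kappa)>0$. This remains true if the class is restricted to first-order models.*

So the presence of a term in (2.3) that does not vanish with $n$ is not a defect of our estimator. Without a uniform axis, no use of lags, instruments or likelihoods restores uniform consistency. The theorem does not exclude consistency at each fixed process.

### 2.3 Modelling and forecasting volatilities

Suppose that variances $h_{t1},\dots,h_{td}$ are fitted to the coordinates of $BX_t$. The implied covariance matrix is $H_t=B^{-1}\operatorname{diag}(h_{t1},\dots,h_{td})B^{-\top}$. With $\phi(x)=x-1-\log x$, its Gaussian Kullback–Leibler loss per component is
$$\frac1{2d}\big\{\operatorname{tr}(H_t^{-1}\Sigma_t)-\log\det(H_t^{-1}\Sigma_t)-d\big\}
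=\ell_t(B)+\frac1{2d}\sum_{k=1}^d\phi\Big(\frac{b_k^\top\Sigma_tb_k}{h_{tk}}\Big).$$
Hence $K_n^*$ is the smallest average loss attainable with a constant transform and any variances whatever. If we compute $\widehat B$ and then fit $d$ univariate models, the average loss exceeds $K_n^*$ by exactly $\mathcal E_n(\widehat B)$ plus the average univariate loss. Theorem 1 thus bounds the price of splitting the problem, even when the CUC model is false.

For forecasting, the transform must be chosen before $X_t$ is seen. Given a distribution $\pi$ on $\mathcal B$, let $\bar\pi$ be the law of a uniformly chosen row of $B\sim\pi$. Put $\Omega(\pi)=\sum_{b\in\mathcal L}\bar\pi(b)\log\bar\pi(b)$. Let $\pi_t$ minimize
$$G_t(\pi)=E_\pi\Big\{J(B)+\sum_{s=1}^{t-1}\widehat\ell_s(B)\Big\}+\eta^{-1}\Omega(\pi),\tag{2.4}$$
and draw $B_t$ from $\pi_t$, using randomization independent of the return process. This is a variant of exponential weighting (Cesa-Bianchi and Lugosi 2006). Penalizing the law of one row, rather than of the whole matrix, keeps the complexity of order $d$ rather than $d^2$.

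**Theorem 4.** *Let (A1) hold and let $n^{-1}\sum_tE\kappa_t\le\bar\kappa$. For $n\ge d$, put $L=\log(e\bar\kappa)$, $\Lambda=L+\log(n/d)$ and $\eta=(4L)^{-1}(d\Lambda/n)^{1/2}$. If $n\ge d\Lambda$, then for an absolute constant $C$*
$$E\Big\{\frac1n\sum_{t=1}^n\ell_t(B_t)-K_n^*\Big\}\le\delta+CL\Big(\frac{d\Lambda}n\Big)^{1/2}.$$

### 2.4 Inference on the existence of CUCs

Identity (2.2) gives differences of $K_n$, but not its level. No other method gives the level uniformly either.

**Theorem 5.** *Let $d\ge2$ and $n\ge1$. Suppose that a test based on $X_1,\dots,X_n$ rejects with probability at most $\alpha$ under every Gaussian first-order model in which $\Sigma_t$ is a multiple of the identity. Then for every $\epsilon>0$ there is a Gaussian first-order model with*
$$\kappa_t\le3,\qquad \inf_BE\,\ell_t(B)\ge1/80,$$
*under which the test rejects with probability at most $\alpha+\epsilon$.*

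A test such as the bootstrap test of FWY may have power against the alternatives that its sets and lags detect. Without further restrictions on the dynamics, however, failure to reject does not show that CUCs exist even approximately. Theorems 1 and 4 do not depend on the outcome of such a test.

## 3 Examples

**Example 1 (dynamics invisible at every lag).** Let $d=2$, let $A$ be orthogonal, and let the $\zeta_t$ be i.i.d. standard normal. With $s_t=\operatorname{sign}(\zeta_{t1})$, put
$$X_t=A\operatorname{diag}\{(1+s_{t-1}s_{t-2}/2)^{1/2},\,1\}\zeta_t .$$
For each $k\ge1$, the product $s_{t-1}s_{t-2}$ is independent of $(\zeta_{t-k},\,s_{t-k-1}s_{t-k-2})$. Hence $X_t$ is independent of $X_{t-k}$, and $\operatorname{Var}(X_t)=I$. The population criterion of FWY vanishes at every orthogonal matrix, whatever sets and lags are used. All autocovariances of squares and cross-products vanish too. Yet the CUCs are unique up to order and scale, and Theorem 1 applies with $\delta=0$ and $\kappa_t\le2$.

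**Example 2 (BEKK models).** Consider a stationary BEKK model of any order, with spherical innovations, returns of unit variance, and intercept matrix at least $cI$. It need not have CUCs. Here $\kappa_t\le\operatorname{tr}(\Sigma_t)/c$, so $E\kappa_t\le d/c$. Since $\log^2(ex)$ is concave on $[1,\infty)$, (A2) holds with $q=2$ and $L=\log(ed/c)$. The expected excess is of order at most $\log(ed/c)(d/n)^{1/2}$, and no BEKK parameter has to be estimated.

**Example 3 (independent Student innovations).** Let $\zeta$ have independent standardized $t_\nu$ coordinates, $\nu\ge3$. Write $\zeta_j=V_j^{1/2}Z_j$, where $Z_j$ is standard normal and $V_j=(\nu-2)/\chi^2_\nu$. For a unit vector $u$, the projection $u^\top\zeta$ has variance one and density at most $(2\pi)^{-1/2}EV_1^{-1/2}\le1$. For $s\le1$, the probability in (A1) is therefore at most $2s^{1/2}+s$.

Jensen's inequality gives $E\log V_1\le E\log\sum_ju_j^2V_j\le0$. Thus (A1) holds with
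$$\delta=-\tfrac12E\log V_1\le1/(2\nu-4).$$
The first Jensen inequality is strict off the coordinate axes, so the axis of $\zeta$ is not uniform. By Theorems 1 and 3, the minimax excess stays bounded away from zero as $n\to\infty$, but its upper limit is at most $1/(2\nu-4)$.

## Appendix A — Proof of Theorem 1

We write $E_{t-1}$ for conditional expectation given $\mathcal F_{t-1}$, and $C$ for absolute constants. Put
$$S(b,b')=\frac1n\sum_{t=1}^n\{W_t(b,b')-E_{t-1}W_t(b,b')\}.$$
Then $S(b,b'')=S(b,b')+S(b',b'')$.

The unit cubes centred at the integer points defining $\mathcal L$ lie in a ball of radius $3e^\Lambda\sqrt d$. A ball of radius $R\sqrt d$ has volume at most $(2\pi e)^{d/2}R^d$. Hence
$$\log|\mathcal L|\le d\log(13e^\Lambda)\le Cd\Lambda.\tag{A.1}$$

**Lemma 1.** *We have*
$$\min_{B\in\mathcal B}K_n(B)\le K_n^*+\frac1n\sum_{t=1}^n\log(1+\kappa_t^{1/2}e^{-\Lambda}).$$

**Proof.** Take any nonsingular $B$ and scale its rows to length $e^\Lambda\sqrt d$. The function $|\det B|$ is convex in each entry. We can therefore round the entries up or down to integers, one at a time, without decreasing it. Call the result $B'$.

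Each row moves by at most $\sqrt d$, so the normalized rows of $B'$ lie in $\mathcal L$. Moreover
$$\|\Sigma_t^{1/2}b_k'\|\le(1+\kappa_t^{1/2}e^{-\Lambda})\|\Sigma_t^{1/2}b_k\|.$$
Formula (2.1) holds for rows of any length. It gives $\ell_t(B')\le\ell_t(B)+\log(1+\kappa_t^{1/2}e^{-\Lambda})$. ∎

**Lemma 2.** *Assume (A1). Let $\mathcal S$ be a fixed set of at most $e^H$ pairs of unit vectors, where $H\ge1$. Suppose that the sine of the angle within each pair is at most $r$. Then*
$$E\max_{\mathcal S}|S(b,b')|\le C\Big\{\Big(\frac{Hv(r)}n\Big)^{1/2}+\frac Hn\Big\},$$
*where $v(r)=n^{-1}\sum_tE\rho_t^{1/2}$ and $\rho_t=\min(1,\kappa_t^{1/2}r)$.*

**Proof.** The sine of the angle between $u_t(b)$ and $u_t(b')$ equals
$$\min_c\frac{\|\Sigma_t^{1/2}(b-cb')\|}{\|\Sigma_t^{1/2}b\|}\le\rho_t .$$
Write $u=u_t(b')$ and $u_t(b)=u\cos\alpha+v\sin\alpha$, with $u,v$ orthonormal. The event $W_t>x$ implies $(e^x-1)|u^\top\varepsilon_t|\le\rho_t|v^\top\varepsilon_t|$. Applying (A1), and then exchanging $b$ and $b'$, we get
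$$P(|W_t|>x\mid\mathcal F_{t-1})\le6\rho_t^{1/2}(e^x-1)^{-1/2},\qquad x>0.$$
Integration gives
$$E_{t-1}\big(W_t^2e^{|W_t|/4}\big)\le C\rho_t^{1/2}.\tag{A.2}$$
For $|\lambda|\le1/4$, it follows that
$$\log E_{t-1}e^{\lambda W_t}-\lambda E_{t-1}W_t\le E_{t-1}(e^{\lambda W_t}-1-\lambda W_t)\le C\lambda^2\rho_t^{1/2}.$$
So $\exp\{\lambda nS(b,b')-C\lambda^2\sum_t\rho_t^{1/2}\}$ has mean at most one.

The second term in the exponent is the same for all pairs. Sum over the pairs and the two signs of $\lambda$, and apply Jensen's inequality. For $0<\lambda\le1/4$ this gives
$$E\max_{\mathcal S}|S|\le\frac{H+\log2}{n\lambda}+C\lambda v(r).$$
Take $\lambda=\min[1/4,\{H/(nv(r))\}^{1/2}]$. ∎

**Proof of Theorem 1.** By (2.2), (A1) and the definition of $\widehat B$,
$$K_n(\widehat B)\le\min_{\mathcal B}K_n+\delta+\max_{b,b'\in\mathcal L}|S(b,b')|.\tag{A.3}$$

We bound the maximum by chaining. Note that $L\ge1$. For $x\ge1$, splitting according to whether $\log\kappa_t\le x$ gives
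$$v(e^{-x})\le\min\{1,\ e^{-x/4}+(L/x)^q\}\le C\min\{1,(L/x)^q\}.$$

Let $j_0\ge0$ be the least integer with $2^{j_0}\ge\Lambda$. For $0\le j\le j_0$, let $\mathcal N_j$ be an $e^{-2^j}$-net of the unit sphere with at most $(3e^{2^j})^d$ points. Put $\mathcal N_{j_0+1}=\mathcal L$.

Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. By (A.1), there are at most $\exp(Cd2^j)$ such links for every $j\le j_0$, and each has sine at most $e^{-2^j}$. Link the points of $\mathcal N_0$ to one fixed unit vector. The additivity of $S$ and Lemma 2 give
$$\begin{aligned}
E\max_{b,b'\in\mathcal L}|S(b,b')|&\le C\sum_{j=0}^{j_0}\Big[\Big(\frac{d2^j}n\min\{1,(L2^{-j})^q\}\Big)^{1/2}+\frac{d2^j}n\Big]\\
&\le C_q\Big(\frac{dL}n\Big)^{1/2}+\frac{Cd\Lambda}n .
\end{aligned}\tag{A.4}$$
The last step uses $q>1$: the square roots decay geometrically on both sides of $2^j=L$.

Finally,
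$$\log(1+\kappa_t^{1/2}e^{-\Lambda})\le e^{-\Lambda/2}+\log(e\kappa_t)\,I(\log\kappa_t>\Lambda).$$
By (A2), and since $e^{-\Lambda/2}\le\Lambda^{-1}$, the error in Lemma 1 has mean at most $2L^q\Lambda^{1-q}$. Combining this with (A.3) and (A.4) proves (2.3). The two special cases follow by substitution. ∎

## Appendix B — Proof of Theorem 2

We first show that a first-order model can imitate independent latent volatility. The device of hiding randomness in the fine detail of a conditioning variable is related to that of Shah and Peters (2020).

Let $\mu$ be a distribution on a Borel set $\mathcal M$ of nonsingular matrices with bounded condition numbers. Let $F$ have a density, mean zero and identity covariance. The *latent model* has $X_t'=M_t'\zeta_t'$, where the pairs $(M_t',\zeta_t')$ are i.i.d. with law $\mu\otimes F$. Its losses $\ell_t'$ and $K_n'$ are computed from $\Sigma_t'=M_t'M_t'^\top$.

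**Lemma 3.** *For every $n$ and $\epsilon>0$, there is a probability distribution on finitely many first-order models, with innovation law $F$ and with $f$ taking values in $\mathcal M$, that has the following properties.*

*(a) Their mixture can be coupled with the latent model so that, with probability at least $1-\epsilon$, we have $X_t=X_t'$ for $1\le t\le n$ and $\sup_B|K_n(B)-K_n'(B)|\le\epsilon$.*

*(b) Each of them satisfies $\sup_B|E\ell_t(B)-E\ell_t'(B)|\le\epsilon$.*

**Proof.** Let $F_M$ be the law of $M\zeta$. Since $F$ has a density, $M\mapsto F_M$ is continuous in total variation. The function $\varphi(b,MM^\top)$ is bounded on $\mathcal M$, and is continuous in $M$ uniformly in $b$. By (2.1), replacing $M_t'$ by a finite-valued approximation in $\mathcal M$ introduces arbitrarily small errors in (a) and (b). We may therefore assume that $\mu$ consists of finitely many atoms.

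Partition $\mathbb R^d$ into finitely many cells, each of $F_M$-probability at most $\gamma$ for every atom $M$. Let $f$ be constant on cells, with values drawn independently from $\mu$. Draw $M_1\sim\mu$ independently, and set $X_t=M_t\zeta_t$ and $M_{t+1}=f(X_t)$.

Reveal the value of $f$ on a cell only when the cell is first visited. The process then coincides with the latent model until some cell is visited twice. This happens by time $n$ with probability at most $n^2\gamma$.

Given $f$, the sequence $\{M_t\}$ is a finite Markov chain with transition probabilities $F_M\{f=M'\}$. Each of these has mean $\mu(\{M'\})>0$ and variance at most $\gamma$. With probability tending to one as $\gamma\to0$, all of them are within $\gamma^{1/4}$ of their means.

Condition $f$ on this event. For small $\gamma$, the chain has positive transition probabilities. Its stationary law is within $o(1)$ of $\mu$ in total variation, uniformly in $f$. Starting from that law makes $\{X_t\}$ a first-order model. The conditioning and the change of initial law alter the law of $(M_t,X_t)_{1\le t\le n}$ by $o(1)$ in total variation. Both claims follow for small $\gamma$. ∎

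**Proof of Theorem 2(i).** Put $m=\lfloor d/3\rfloor\ge d/5$ and $T=(L/6)(n/m)^{1/q}\ge20$. Let $V$ be a uniformly distributed $m$-dimensional subspace, and let $\Pi$ be the projection onto $V^\perp$. With independent standard normal vectors $Z_t,Z_t'$, put
$$X_t=\Pi Z_t+e^{-T}Z_t'\quad(t\le m),\qquad X_t=Z_t'\quad(t>m).$$
For each fixed $V$, this is a Gaussian process with $\Sigma_t=\Pi+e^{-2T}I$ for $t\le m$, and $\Sigma_t=I$ afterwards. It has CUCs, so $K_n^*=0$. It satisfies (A2), because $1+(m/n)(3T)^q=1+(L/2)^q\le L^q$.

Since $J\ge0$ and $\log\det\Sigma_1\le d-2mT$, (2.1) gives
$$K_n(B)\ge\frac m{2n}\Big\{\frac1d\sum_k\log(b_k^\top\Pi b_k)+\frac{2T}5-1\Big\}.$$

Condition on $\Pi Z_1,\dots,\Pi Z_m$, on all the $Z_t'$, and on any randomization. This fixes $\widetilde B$. By rotation invariance, $V$ is now uniform within the orthogonal complement of $\Pi Z_1,\dots,\Pi Z_m$, which has dimension $d-m$.

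Hence, for each unit vector $b$, the quantity $b^\top\Pi b$ is stochastically at least as large as a $\mathrm{Beta}(a,m/2)$ variable, where $a=(d-2m)/2\ge m/2\ge1/2$. With $\psi$ the digamma function, the logarithm of that variable has mean
$$\psi(a)-\psi(a+m/2)\ge-a\psi'(a)\ge-1-1/a\ge-3 .$$
Averaging over $V$, we obtain
$$EK_n(\widetilde B)\ge\frac m{2n}\Big(\frac{2T}5-4\Big)\ge\frac{mT}{10n}\ge\frac L{300}\Big(\frac dn\Big)^{1-1/q}.$$
The bound therefore holds for some fixed $V$. ∎

**Proof of Theorem 2(ii).** Put $\theta=\frac12(d/n)^{1/4}\le\frac12$. Let $A=(a_1,\dots,a_d)$ be a Haar orthogonal matrix, and let $s_{tj}$ be independent random signs. Consider the Gaussian latent model with
$$\Sigma_t=A\operatorname{diag}(1+\theta s_{t1},\dots,1+\theta s_{td})A^\top .$$
It has CUCs and $\kappa_t\le3$. Let $\epsilon>0$ be a small absolute constant. Let $\mathcal A$ be the event that at least $d/2$ columns $a_j$ satisfy $1-(b^\top a_j)^2\le12\epsilon$ for some row $b$ of $\widetilde B$.

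*Step 1: $P(\mathcal A)\le1/4$.* Let $Q$ be the law under which $A$ is Haar and the data are standard normal, independent of $A$. If $w$ is uniform on the unit sphere of $\mathbb R^p$, then $1-w_1^2$ is $\mathrm{Beta}\{(p-1)/2,1/2\}$. Hence $P(1-w_1^2\le x)\le x^{(p-1)/2}$.

Expose $\lceil d/2\rceil$ columns of $A$ in turn. Each is uniform on the unit sphere of a subspace whose dimension $p$ satisfies $p-1\ge d/3$. A union bound gives, for small $\epsilon$,
$$Q(\mathcal A)\le2^d\{d(12\epsilon)^{d/6}\}^{d/2}\le e^{-d^2}.$$

The $\chi^2$-divergence of $\frac12N(0,1+\theta)+\frac12N(0,1-\theta)$ from $N(0,1)$ is
$$\tfrac12\{(1-\theta^2)^{-1/2}+(1+\theta^2)^{-1/2}\}-1\le\theta^4 .$$
So the joint law of $A$ and the data has Kullback–Leibler divergence at most $nd\theta^4=d^2/16$ from $Q$. The data-processing inequality yields
$$P(\mathcal A)\le(d^2/16+\log2)/d^2\le1/4.$$

*Step 2: a small loss forces $\mathcal A$.* By Hoeffding's inequality, with probability at least $1-2d^2e^{-n/32}\ge3/4$, all the sample means of $s_{tj}$ and of $s_{tj}s_{tl}$, $j\ne l$, lie in $[-1/4,1/4]$. We work on this event. On it, each difference $s_{tj}-s_{tl}$ has empirical variance at least one.

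Let $g_j\in[1/2,3/2]$ be the geometric mean of $1+\theta s_{tj}$ over $t$, and put $y_{tj}=\log\{(1+\theta s_{tj})/g_j\}$. Then
$$\sum_ty_{tj}=0,\qquad|y_{tj}|\le\log3,\qquad \frac1n\sum_t(y_{tj}-y_{tl})^2\ge\theta^2\quad(j\ne l).$$
Let $N$ be $\widetilde BA\operatorname{diag}(g_j^{1/2})$ with its rows normalized, and put $p_{kj}=N_{kj}^2$. Then
$$2dK_n(\widetilde B)=\sum_k\frac1n\sum_t\log\sum_jp_{kj}e^{y_{tj}}-\log(\det N)^2.$$

If $|y|\le\log3$, then $\log Ee^y\ge Ey+\operatorname{Var}(y)/18$. To see this, note that the second derivative of $\log Ee^{\lambda y}$ on $[0,1]$ is the variance under a tilted law whose density is at least $1/9$. Apply this with weights $p_{kj}$, writing the variance as $\frac12\sum_{j,l}p_{kj}p_{kl}(y_{tj}-y_{tl})^2$. We obtain
$$2dK_n(\widetilde B)\ge\frac{\theta^2}{36}\sum_k\big(1-\max_jp_{kj}\big)-\log(\det N)^2.$$
Both terms on the right are nonnegative. Thus $K_n(\widetilde B)\le\epsilon\theta^2/72$ implies
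$$\sum_k\big(1-\max_jp_{kj}\big)\le\epsilon d,\qquad(\det N)^2\ge2^{-d}.$$

Assign to each row a column attaining its maximum, and suppose that $r$ columns remain unassigned. Their squared lengths sum to at most $\epsilon d$. If $r\ge d/4$, Hadamard's inequality and the arithmetic–geometric mean inequality give
$$(\det N)^2\le(\epsilon d/r)^r\{d/(d-r)\}^{d-r}\le(4e\epsilon)^{d/4}<2^{-d}$$
for small $\epsilon$, a contradiction.

So more than $3d/4$ columns are assigned. At most $d/4$ rows have $1-\max_jp_{kj}>4\epsilon$. Also $1-(b_k^\top a_j)^2\le3(1-p_{kj})$, because $g_j\in[1/2,3/2]$. Hence $\mathcal A$ occurs.

Together, the two steps show that $K_n(\widetilde B)>\epsilon\theta^2/72$ with probability at least $1/2$. Apply Lemma 3 to the latent model with $A=I$, and multiply the resulting processes by $A$. They remain Gaussian first-order models with CUCs and $\kappa_t\le3$. Under one of them the expected excess is at least $\epsilon\theta^2/200$. ∎

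## Appendix C — Proof of Theorem 3

Part (i) follows from Theorem 1 with $q=2$ and Remark 1, since $\Sigma_t^{-1/2}M_t$ is orthogonal. For part (ii), we construct two latent models that generate the same data but have no optimal transform in common.

*Step 1: choice of a direction.* Let $\zeta\sim F$, and let $w$ be uniform on the unit sphere. There are a unit vector $u$ and a number $0<a<\min(1,\kappa-1)$ such that
$$E\log\{1+a(u^\top\zeta)^2/\|\zeta\|^2\}\ne E\log\{1+a(u^\top w)^2\}.\tag{C.1}$$
Otherwise, expansion in powers of $a$ would show that all projections of $\zeta/\|\zeta\|$ and of $w$ have the same even moments. By the Cramér–Wold theorem, $\zeta/\|\zeta\|$ multiplied by an independent random sign would then be uniform, contrary to assumption.

*Step 2: exchanging volatility and innovation.* Let $\mathcal G$ be the group of orthogonal matrices fixing $u$. For $x\ne0$, let $T(x)$ be $\|x\|$ times the reflection that exchanges $u$ and $x/\|x\|$, using the identity if they coincide. Then $T(x)$ is symmetric, and
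$$T(x)u=x,\qquad T(x)^2=\|x\|^2I,\qquad T(Ox)=OT(x)O^\top\quad(O\in\mathcal G).$$

If $U,V$ are independent nonzero random vectors with $\mathcal G$-invariant laws, then
$$T(U)V\ \overset d=\ T(V)U.\tag{C.2}$$
Indeed, both sides have $\mathcal G$-invariant laws, norm $\|U\|\|V\|$, and coordinate $U^\top V$ along $u$. A $\mathcal G$-invariant law is determined by the joint law of the norm and that coordinate. (This is the classical commutativity of zonal convolution on the sphere.)

Take independent $\zeta,\zeta'\sim F$, a Haar element $O$ of $\mathcal G$, and a Haar orthogonal matrix $Q$. Put $D=(I+auu^\top)^{1/2}$, and define
$$U=O\zeta,\qquad V=DQ\zeta',\qquad M^{0}=T(V)O,\qquad M^{1}=T(U)DQ.$$
The vectors $U$ and $V$ are independent and have $\mathcal G$-invariant laws. The matrix $M^0$ is independent of $\zeta$, and $M^1$ is independent of $\zeta'$. By (C.2), $M^0\zeta$ and $M^1\zeta'$ have the same law.

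Thus $M^0$ and $M^1$ define latent models with innovation law $F$ and the same distribution of observations. Their covariance matrices are
$$\Sigma^0=\|V\|^2I,\qquad\Sigma^1=\|U\|^2I+aUU^\top,$$
and both have condition number below $\kappa$.

We have $\varphi(b,\Sigma^0)=0$. The function $h(b)=E\varphi(b,\Sigma^1)$ is continuous on the sphere. By (C.1), $h(u)$ differs from its spherical average $\bar h$, so $h$ is not constant.

*Step 3: two opposite objectives.* Let $\Gamma$ be a further independent Haar orthogonal matrix. Choose a neighbourhood $\mathcal O$ of the identity so small that
$$h_+(b)=E\{h(\Gamma^\top b)\,I(\Gamma\in\mathcal O)\}$$
is not constant. Let $M^+=\Gamma M^1$ if $\Gamma\in\mathcal O$, and $M^+=\Gamma M^0$ otherwise. Define $M^-$ by the opposite rule.

By Step 2, applied conditionally on $\Gamma$, the latent models $M^+$ and $M^-$ again give the same law of the data. The means of $\varphi(b,\Sigma)$ in the two models are $h_+(b)$ and $\bar h-h_+(b)$. Up to additive constants, their expected losses are therefore
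$$K^\pm(B)=J(B)\pm g(B),\qquad g(B)=\frac1d\sum_kh_+(b_k).$$

*Step 4: there is no common minimizer.* Suppose that $B_0$ minimizes both $K^+$ and $K^-$. It then minimizes their sum $2J$, so $J(B_0)=0$, and
$$|g(B)-g(B_0)|\le J(B)\quad\text{for all }B.$$
In particular, $g$ is constant on orthogonal matrices.

Take unit vectors $b,b'$ at an angle $\alpha<\pi/2$. Complete $b$ to an orthogonal matrix, and replace the row $b$ by $b'$. The new determinant has modulus $\cos\alpha$, so
$$|h_+(b')-h_+(b)|\le-\log\cos\alpha=O(\alpha^2).$$
Hence $h_+$ has derivative zero everywhere on the sphere. It is therefore constant, a contradiction.

*Step 5: conclusion.* On nonsingular matrices with unit rows, $K^\pm$ are continuous and have compact sublevel sets. By Step 4, there is $c>0$ such that
$$\{K^+(B)-\min K^+\}+\{K^-(B)-\min K^-\}\ge2c\quad\text{for all }B.$$
Any estimator has the same law in both models. In one of them, the corresponding bracket is at least $c$ with probability at least $1/2$.

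In each model, the uniform law of large numbers applies to the bounded continuous functions $\varphi(b,\Sigma_t)$ of $b$. By (2.1), $\mathcal E_n(B)$ differs from the corresponding bracket by $o_P(1)$, uniformly in $B$.

So, for all $n$ beyond a threshold that does not depend on the estimator, the excess is at least $c/2$ with probability at least $1/3$ in one of the two latent models. Lemma 3(a) then gives a first-order model in the class under which the expected excess is at least $c/8$. ∎

## Appendix D — Proof of Theorem 4

By the concavity of $\log^2(ex)$ on $[1,\infty)$, (A2) holds with $q=2$. Fix $b_0\in\mathcal L$ and put
$$g_t(b)=\tfrac12\log\{b^\top\Sigma_tb/\lambda_{\min}(\Sigma_t)\}+W_t(b,b_0).$$
This differs from $\log|b^\top X_t|$ by a term that does not depend on $b$. We may therefore use $g_t$ in the definition of $\widehat\ell_t$ without changing $\pi_t$ or (2.2).

Every $b\in\mathcal L$ is a row of some matrix in $\mathcal B$, and $x\log x$ has slope $-\infty$ at zero. Hence $\bar\pi_t$ has full support. The first-order condition for the convex problem (2.4) gives
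$$G_t(\pi)\ge G_t(\pi_t)+\eta^{-1}\mathrm{KL}(\bar\pi\,\|\,\bar\pi_t)\quad\text{for all }\pi .$$

Let $\Phi_t=\min_\pi\{E_\pi\sum_{s\le t}\widehat\ell_s(B)+\eta^{-1}\Omega(\pi)\}$. Then $\Phi_t=\min_\pi\{G_t(\pi)+\sum_b\bar\pi(b)g_t(b)\}$ and $G_t(\pi_t)\ge\Phi_{t-1}+E_{\pi_t}J$. The Gibbs variational formula yields
$$\Phi_t\ge\Phi_{t-1}+E_{\pi_t}J-\eta^{-1}\log\sum_b\bar\pi_t(b)e^{-\eta g_t(b)}
\ge\Phi_{t-1}+E_{\pi_t}\widehat\ell_t-\eta\xi_t,$$
where
$$\xi_t=\sum_b\bar\pi_t(b)\,g_t(b)^2e^{|W_t(b,b_0)|/4}.$$
The second inequality uses $\log x\le x-1$ and Taylor's formula, together with $\eta\le1/4$ and $g_t(b)\ge W_t(b,b_0)$. Since $\bar\pi_t$ is predictable, (A.2) gives $E_{t-1}\xi_t\le C\log^2(e\kappa_t)$.

Sum over $t$, and use $-\log|\mathcal L|\le\Omega\le0$. For a minimizer $B^\circ$ of $K_n$ over $\mathcal B$, we obtain
$$\sum_t\{E_{\pi_t}\widehat\ell_t-\widehat\ell_t(B^\circ)\}\le\eta^{-1}\log|\mathcal L|+\eta\sum_t\xi_t .$$

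By (2.2), replacing $\widehat\ell_t$ by $\ell_t$ adds to the left side the term
$$\sum_t\frac1d\sum_k\sum_b\bar\pi_t(b)W_t(b_k^\circ,b).$$
For each fixed pair $(b',b)$, split $W_t(b',b)$ into three parts: its conditional mean, the centred version of $W_t(b',b_0)$, and the centred version of $W_t(b_0,b)$. The first parts contribute at most $n\delta$. The second parts contribute at most $n\max_{b,b'\in\mathcal L}|S(b,b')|$. The contribution of the third parts has mean zero, because $\bar\pi_t$ is predictable.

By (A.1), (A.4) and Lemma 1, the expectation in the theorem is therefore at most
$$\delta+C\Big\{\frac{d\Lambda}{n\eta}+\eta L^2+\Big(\frac{dL}n\Big)^{1/2}+\frac{d\Lambda}n\Big\}+\bar\kappa^{1/2}e^{-\Lambda}.$$
The last term is at most $d/n$. Substituting the value of $\eta$ completes the proof. ∎

## Appendix E — Proof of Theorem 5

Let $D$ be diagonal, with $m=\lfloor d/2\rfloor$ entries equal to 3 and the others equal to 1. Let $Q$ be Haar orthogonal, and let $w$ be uniform on the unit sphere. Consider the two Gaussian latent models with covariance matrices
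$$\Sigma^0=(w^\top Dw)I,\qquad\Sigma^1=QDQ^\top .$$
In both, an observation has characteristic function $x\mapsto E\exp(-\|x\|^2w^\top Dw/2)$. The data therefore have the same law.

Write $w^\top Dw=1+2\beta$, where $\beta\sim\mathrm{Beta}\{m/2,(d-m)/2\}$. In the second model, (2.1) gives for every $B$
$$E\ell_t(B)\ge\tfrac12E\{\log(1+2\beta)-\beta\log3\}\ge\tfrac19E\{\beta(1-\beta)\}=\frac{m(d-m)}{9d(d+2)}\ge\frac1{72}.$$
The middle inequality holds because $\log(1+2x)-x\log3$ vanishes at 0 and 1, and has second derivative at most $-4/9$ between them.

Apply Lemma 3 to both models, with tolerance $\epsilon'<\min(\epsilon/2,\ 1/72-1/80)$. The approximations to the first model have scalar $\Sigma_t$. So the test rejects with probability at most $\alpha+\epsilon'$ under the common law of the latent models.

It therefore rejects with probability at most $\alpha+2\epsilon'$ under the mixture approximating the second model, and hence under some member of that mixture. By Lemma 3(b), this member satisfies $\inf_BE\ell_t(B)\ge1/80$. ∎

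## References

Alexander, C. (2001). Orthogonal GARCH. In *Mastering Risk*, **2**, 21–38. Financial Times–Prentice Hall, London.

Boswijk, H.P. and van der Weide, R. (2011). Method of moments estimation of GO-GARCH models. *Journal of Econometrics*, **163**, 118–126.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Fan, J., Wang, M. and Yao, Q. (2005). Modelling multivariate volatilities via conditionally uncorrelated components. arXiv:math/0506027. Published in *Journal of the Royal Statistical Society B*, **70** (2008), 679–702.

Flury, B.N. (1984). Common principal components in $k$ groups. *Journal of the American Statistical Association*, **79**, 892–898.

Harvey, A., Ruiz, E. and Shephard, N. (1994). Multivariate stochastic variance models. *Review of Economic Studies*, **61**, 247–264.

Hyvärinen, A. and Hurri, J. (2004). Blind separation of sources that have spatiotemporal variance dependencies. *Signal Processing*, **84**, 247–254.

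Kawanabe, M. and Müller, K.-R. (2005). Estimating functions for blind separation when sources have variance dependencies. *Journal of Machine Learning Research*, **6**, 453–482.

Lewis, D.J. (2021). Identifying shocks via time-varying volatility. *Review of Economic Studies*, **88**, 3086–3124.

Matteson, D.S. and Tsay, R.S. (2011). Dynamic orthogonal components for multivariate time series. *Journal of the American Statistical Association*, **106**, 1450–1463.

Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. *Annals of Statistics*, **52**. arXiv:2206.13668.

Peng, L. and Yao, Q. (2003). Least absolute deviations estimation for ARCH and GARCH models. *Biometrika*, **90**, 967–975.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing*, **49**, 1837–1848.

Ribot, Á., Seigal, A. and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

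Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, **48**, 1514–1538.

van der Weide, R. (2002). GO-GARCH: a multivariate generalized orthogonal GARCH model. *Journal of Applied Econometrics*, **17**, 549–564.
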